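# Massive Dirac spectra in lattice gauge theory: The condensate fixes the random matrix limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove the parameter-free form of the Shuryak–Verbaarschot conjecture for staggered quarks at fixed lattice spacing in $d\ge3$ dimensions, provided that at least four flavours have masses $O(1/V)$ and at least two more have a common mass that tends to zero slowly. The gauge group is any compact connected Lie group, the representation is any nontrivial irreducible one, and the Wilson coupling is arbitrary. If the thermodynamic chiral condensate $\Sigma$ is positive, the lowest Dirac eigenvalues, in units of $1/V\Sigma$, converge in law to those of the massive chiral ensemble of zero topological charge. The Dyson index is $\beta=1,2,4$ for real, complex and quaternionic representations. If $\Sigma=0$, no eigenvalue remains on the scale $1/V$. The heavier flavours may be omitted if the chiral and infinite-volume limits commute for local observables of the gauge field.

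---

The chiral condensate $\Sigma$ is built from Dirac eigenvalues that approach zero as the volume $V$ grows [1]. Guided by the Leutwyler–Smilga sum rules [2], Shuryak and Verbaarschot conjectured that these eigenvalues, in units of $1/V\Sigma$, are distributed like those of a chiral random matrix from one of three symmetry classes [3]. The random matrix side is understood for massive quarks as well. The class $\beta=2$ was solved in Ref. [4]. Akemann and Kanzieper [5] reached $\beta=1,4$ by treating degenerate masses as eigenvalues at negative energy, and general masses were treated in Ref. [6]. The formulas agree with lattice simulations [7].

Much less has been published on the gauge theory side. The universality theorems [5,8] compare matrix models with one another. The field-theoretic derivation [9] assumes a partially quenched effective Lagrangian, and the strong-coupling derivation of the chiral Lagrangian [10] sends the number of colours to infinity. Rigorous work such as Ref. [11] concerns symmetry breaking itself. A proof of the conjecture must show two things. A nearest-neighbour operator with unitary entries must have the level correlations of a full matrix. Its level spacing must also be set by a condensate that is defined by the opposite order of limits, $V\to\infty$ first.

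We establish both below. The main step shows that fluctuations of single links, suitably weighted, act on the low modes like the addition of a Gaussian random matrix. We use reflection positivity [12], chessboard and infrared estimates [13], and arguments in the spirit of Griffiths and of Vafa and Witten [14]. The strategy of identifying a spectrum from its microscopic loop equations is that of Bourgade and Huang [15].

We first fix the model. Consider the torus $(\mathbb Z/L\mathbb Z)^d$ with $L$ even and $V=L^d$. Let $G$ be a compact connected Lie group and $R$ a nontrivial irreducible unitary representation on $\mathbb C^N$. The staggered operator is anti-Hermitian, with
$$D_{x,x+e_i}=\eta_i(x)R(U_{x,x+e_i}),\qquad \eta_i(x)=(-1)^{x_0+\dots+x_{i-1}},$$
and antiperiodic boundary conditions.

The real span $\mathbb M$ of $R(G)$ is a full matrix algebra over $\mathbb F=\mathbb R,\mathbb C$ or $\mathbb H$. Put $\beta=\dim_{\mathbb R}\mathbb F$. For staggered quarks the classes $\beta=1,4$ are interchanged relative to the continuum [16]. The even–odd block $W$ of $D$ is a square matrix over $\mathbb F$, with singular values $\lambda_1\le\lambda_2\le\cdots$. The gauge field has law
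$$Z^{-1}\exp\Big(S+\sum_{f=1}^{N_f}\ell(m_f)\Big)dU,\qquad \ell(m)=\sum_k\log(\lambda_k^2+m^2).\tag{1}$$
Here $S=b\sum_p\operatorname{Re}\operatorname{tr}U_p$, with $b\ge0$ and the trace in any fixed unitary representation. Flavours are counted as in Ref. [5]: one flavour is one staggered field for $\beta=1,2$, and half of one for $\beta=4$.

With $p(m_1,\dots,m_{N_f})=\lim_L V^{-1}\log Z$, the condensate is
$$\Sigma=\lim_{m\downarrow0}\frac{p(m,\dots,m)-p(0)}{N_f\,m}.\tag{2}$$
We show below that both limits exist. We compare the variables $X_k=(V\lambda_k)^2$ with the massive chiral ensemble, whose density on $[0,\infty)^{\mathcal N}$ is proportional to
$$\prod_{k<l}|X_k-X_l|^\beta\prod_{k}X_k^{\beta/2-1}e^{-\beta\Sigma^2X_k/8\mathcal N}\prod_{f=1}^n(X_k+\mu_f^2).\tag{3}$$

**Theorem.** *Let $d\ge3$ and $n\ge4$, and let $m_f=\mu_f/V$ for $f\le n$, with fixed $\mu_f\ge0$. Assume one of the following.*

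*(A) There are $n'=N_f-n\ge2$ further flavours with a common mass $m_L$, where $m_L\to0$ and $m_LL/\log L\to\infty$.*

*(B) $N_f=n$, and the expectation at degenerate mass $m\ge0$ of every continuous function of finitely many links has a limit as $(L,m)\to(\infty,0)$.*

*If $\Sigma>0$, then for each $j$ the law of $(X_1,\dots,X_j)$ converges as $L\to\infty$. Its limit is the $\mathcal N\to\infty$ limit of the law of the $j$ smallest points of (3). If $\Sigma=0$, then $X_1\to\infty$ in probability.*

In the variables $V\Sigma\lambda_k$ and $V\Sigma m_f$ the limit contains no free parameter. Case (A) is a mixed regime of the kind studied in Ref. [17]. It needs no assumption about the phase diagram, because the heavier flavours select a phase with condensate $\Sigma$. The SU(2) theory in Fig. 1 of Ref. [5] has $\beta=4$ and $N_f=n=4$. Under (B), its limiting spectrum is the process whose density is computed in Eq. (12) there.

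The proof occupies parts (i)–(vi). Constants $C$ do not depend on $L$.

**(i)** We begin with reflection positivity. Write the determinants as the Grassmann integral of $\exp\sum_f\bar\psi_f(D+m_f)\psi_f$. For $\beta=4$ we include a factor $\frac12$ and impose $\bar\psi_x=\pm\psi_x^T\varepsilon$, where $\varepsilon$ is the invariant symplectic form and the sign is the parity of $x$. Let $\sigma_f(x)$ be the coefficient of $m_f$ at site $x$.

The fields can be arranged so that the hopping term is $\sum_A\phi^A_xW_{xy}\phi^A_y$. The index $A$ takes $2N_f$ values for $\beta=1$ and $N_f$ values for $\beta=4$. For $\beta=2$ there are two *sectors* of $N_f$ values, coupled through $W$ and $\overline W$ respectively. The chiral group acts unitarily on $A$ within each sector, and dually on the two sublattices.

Split each link as $U_{xy}=u_{xy}u_{yx}^{-1}$, with the Haar half-link $u_{xy}$ attached to $x$. Take two antipodal planes bisecting links in direction $i$. A change of signs of the fields makes $\eta_i=1$ and puts the antiperiodic sign on the second plane. Let $\theta$ be the antilinear, order-reversing map that reflects the half-links and exchanges $\psi$ and $\bar\psi$ at mirror sites. It maps the action $A_+$ of the positive half to that of the negative half.

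Let $\chi_\nu$ be the fields adjacent to the planes in the positive half, transported to mid-link. The crossing hopping terms equal $\sum_\nu\theta\chi_\nu\,\chi_\nu$, and the crossing plaquettes are positive sums of terms $\theta P\,P$. Expanding the exponential gives $\langle\theta F\,F\rangle\ge0$ for $F$ in the positive half [12].

Let $c_\nu$ be multiplication by $\chi_\nu$. Since $\theta\chi_\nu\,e^{\sum\theta\chi\chi}=-\partial_{\chi_\nu}e^{\sum\theta\chi\chi}$, integration by parts shows that its adjoint for this form is $c_\nu^*=e^{-A_+}\partial_{\chi_\nu}e^{A_+}$. Thus $c_\nu$ and $c_\nu^*$ obey canonical anticommutation relations.

The colour-singlet bilinears at an even site form a matrix $M(x)$. It is antisymmetric of size $2N_f$, general of size $N_f$, or symmetric of size $N_f$, for $\beta=1,2,4$. We normalize it by $M_{ff}=\sigma_f$; for $\beta=1$, $M_{ff}$ means the entry joining the two indices of flavour $f$. Its entrywise $\theta$-image at odd sites is written $M^*(y)$.

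A *site function* $F_x$ is a polynomial in the fermion fields at $x$ whose coefficients are functions of, or measures on, the half-links at $x$. Its norm is the sum of the norms of the coefficients in the dual of $C^1$. In this norm point masses depend continuously on their position and are limits of polynomials. *Local observables* are absolutely convergent sums of products of site functions over a fixed finite set. They are *gluonic* if they contain no fermion fields.

**Lemma 1.** *Let the masses lie in $[0,1]$, let $\mathsf m$ be an entry of $M$, and attach complex numbers $h_e$ to the links $e=(x,y)$, $x$ even. For every set $Q$ of sites,*
$$\Big|\Big\langle\prod_{x\in Q}F_x\,\exp\sum_e\big(h_e\mathsf m(x)-\bar h_e\mathsf m^*(y)\big)\Big\rangle\Big|\le e^{C\sum|h_e|^2}\prod_{x\in Q}C\|F_x\|.\tag{4}$$
*Moreover, for $m\ge0$,*
$$\Big\langle\exp\Big(m\sum_{x\in Q}\sigma_f(x)\Big)\Big\rangle\le\big(Z(m_f+m)/Z(m_f)\big)^{|Q|/V}.\tag{5}$$

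*Proof.* On a link cut by a plane, the source has the form $e^{O-\theta O}$ with $O$ quadratic in the $c_\nu$. It inserts the operator $e^{-O^*}e^{O}$ into the positive form. This operator is a polynomial in $h_e,\bar h_e$ whose linear term is anti-Hermitian, so its norm is at most $e^{C|h_e|^2}$.

Consider the ratio of the two sides of (4) over the finitely many arrangements of the given labels $F_x,h_e$ and their mirror images. By the Schwarz inequality, the ratio of an arrangement is at most the geometric mean of the ratios of its two symmetrizations, in which the cut links carry no label. Both symmetrizations of a maximizer are therefore maximizers. Hence a maximizer with the fewest labelled links has none. If it has no labelled site, its ratio is 1. Otherwise repeated reflections give a maximizer with every site labelled.

For that arrangement the unnormalized integral is at most $C^V\prod\|F_x\|$, since the Boltzmann weight is a sum of products of smooth site functions of total $C^1$ norm at most $C^V$. Also $Z\ge C^{-V}$. Indeed $\prod_k\lambda_k^{2N_f}$ is a nonnegative polynomial of bounded degree in each link, so its Haar mean is at least $C^{-V}$ times its maximum, and at $U=1$ it is at least 1. Enlarging $C$ proves (4). The same argument with the single label $e^{m\sigma_f}$ proves (5). ∎

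We draw three consequences.

First, the insertion $\mathcal Z=\exp\big(V^{-1}\sum_{x}\sum_{f\le n}\mu_f\sigma_f(x)\big)$ of microscopic masses satisfies
$$1\le\langle\mathcal Z\rangle\le e^{C\max\mu_f}.\tag{6}$$

Second, the order parameter is *flat*. Let $\varphi$ be supported on the even sites, with $\sum\varphi=0$. In (4) take for $h$ the flow of least energy with divergence $z\varphi$, $z\in\mathbb C$. Cauchy's estimate in $z$ gives
$$\Big|\Big\langle F\sum_x\varphi(x)\mathsf m(x)\Big\rangle\Big|\le C_F\,(\varphi,(-\Delta)^{-1}\varphi)^{1/2}.\tag{7}$$
The same holds on odd sites. The constant $C_F$ stays bounded when $F$ is a product of $\mathcal Z$ and a fixed number of averages of translates of local observables. The lattice Green function decays for $d\ge3$. So the volume average of $M$ may be replaced by its average over a cube, in the lattice or in a time slice. The error vanishes when first $L$ and then the cube tend to infinity.

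Third, $p_L=V^{-1}\log Z$ is Lipschitz in the masses, uniformly in $L$. If all masses are at least $1/L$, deleting a link changes each $\ell(m_f)$ by $O(\log L)$, by interlacing. Cutting the torus of side $LL'$ into cubes of side $L$, or of side $L'\ge L$, therefore shows that $p$ exists and that
$$|p_L-p|\le C\log L/L\tag{8}$$
uniformly in small masses.

**(ii)** We next pass to infinite volume. A *vacuum* $\omega$ is a limit of the expectations of all local observables along a sequence with $L\to\infty$ and all $m_f\to0$. By (4), every such sequence has a convergent subsequence. A vacuum is reflection positive and invariant under $(2\mathbb Z)^d$, and it obeys the massless field equations.

Let $\mathcal H$ be the Hilbert space of observables in $x_0\ge1$, with product $\omega(\theta F'F)$, and let $\Omega$ be the class of $1$. We repeatedly use the iterated Schwarz inequality: a symmetric operator with $|(F,\mathsf A^kF)|\le C_FC^k$ on an invariant dense domain has norm at most $C$. In particular, the shift $\tau$ by two time steps is a self-adjoint contraction.

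Write $[F]$ for the projection of a translate of $F$ onto the vectors invariant under $\tau$ and under even spatial translations. For Grassmann-even $F$,
$$\|[\theta F]\|=\|[F]\|.\tag{9}$$
To see this, average $\omega(\theta F\,F_z)$ over translations $z$ in large cubes. By the mean ergodic theorem and reflection positivity in each direction, the averages have a limit in each of the $2d$ coordinate half-spaces. Perpendicular half-spaces share large cubes, so all these limits agree. The half-spaces $z_0>0$ and $z_0<0$ give the squares of the two sides of (9).

By flatness, multiplication by a polynomial in cube averages of $M$ and $M^*$ converges on local vectors as the cubes grow. By (4), the limits are bounded. Thus the entries of $M$ become commuting normal operators on $\mathcal H$, with adjoints $M^*$, and they commute with translations. They represent the volume averages:
$$\lim_L\langle\theta F'F\,\mathcal Z\rangle=\big(F',e^{\sum\mu_f\operatorname{Re}M_{ff}}F\big).\tag{10}$$
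Through its spectral measure in $\Omega$ we regard $M$ as a bounded random matrix.

For a variation $\delta$ of $W$ with blocks in $\mathbb M$, let $j_f(\delta)$ be the corresponding variation of the action of flavour $f$, and put $j=\sum_fj_f$. For a tensor $\Xi=\sum\delta\otimes\delta$, put
$$\mathcal K_{fg}(\Xi)=\sum j_f(\delta)j_g(\delta).$$
At fixed gauge field, the fermion integrals of $j_f(\delta)$ and $\mathcal K_{fg}(\Xi)$ are
$$\partial_\delta\ell(m_f)\qquad\text{and}\qquad\sum\big(\partial_\delta\ell(m_f)\,\partial_\delta\ell(m_g)+1_{f=g}\,\partial^2_\delta\ell(m_f)\big).\tag{11}$$

Two tensors matter. The first describes the fluctuations of one spatial link $e$ in the slice $x_0=1$:
$$\Xi_e=\sum_\alpha\delta_\alpha\otimes\delta_\alpha,\qquad\delta_\alpha=\nabla_\alpha W,$$
where $\nabla_\alpha$ differentiates $U_e$ along a basis of the Lie algebra. The second is $\Xi_{xy}=\sum_EE\otimes E$, where $E$ runs over an orthonormal real basis of $\mathbb M$ placed in the block $(x,y)$. Here $x$ is even and $y$ is odd, at any distance.

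The sum $\mathcal K^0_{fg}=V^{-2}\sum_{x,y}\mathcal K_{fg}(\Xi_{xy})$ describes the addition of a Gaussian matrix to $VW$. Summing over $E$ gives
$$\mathcal K^0_{fg}=\tfrac\beta2\,q_{fg}(M),\tag{12}$$
with $M$ the volume average and
$$q_{fg}=\tfrac12\sum_{A\in f,\,A'\in g}|M_{AA'}|^2,\qquad \tfrac12\big(|M_{fg}|^2+|M_{gf}|^2\big),\qquad |M_{fg}|^2$$
for $\beta=1,2,4$ respectively. As a check on the constant, for $f=g$ both sides act on $\prod_k(X_k+a)$ as $2\beta\,\partial_a\,a\,\partial_a$.

**(iii)** We now show that $\Xi_e$ can imitate $\Xi_{xy}$. This part applies to a vacuum or to an average of two vacua.

Fix a spatial cube $B^\circ$, and let $B$ consist of the sites within distance 3 of it. Let $\Pi$ cancel the Boltzmann factors of the plaquettes that cross $x_0=\frac12$ above links of $B^\circ$. The form $\omega(\theta F'\,\Pi\,F)$ is still positive. It defines a space $\mathcal H_B$ on which the $c_\nu,c_\nu^*$ act. Let $\mathcal G_B\subset\mathcal H_B$ be the closed span of the gluonic observables.

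A gluonic observable $w$ on the slices $1,\dots,2k$ defines a *slab operator* from either space to either space. It acts as $F\mapsto w\,\tau^kF$ on $\mathcal H$ and as $F\mapsto w\,\tau^k(\Pi F)$ on $\mathcal H_B$. Products of slabs are slabs, and the adjoint of a slab is its mirror image. Slabs are bounded, by (4) and the iterated Schwarz inequality. The *frozen slab* $\mathsf T_u$ on $\mathcal H_B$ has $k=1$, and its $w$ is the point mass fixing the half-links at $\{1,2\}\times B$ to the values $u$.

Let $\mathfrak B$ be the $*$-algebra generated by the $j(\delta)$, written in terms of the $c_\nu$, with $\delta\in\mathbb M$ on any link of $B^\circ$. Interchange $c$ and $c^*$ on odd sites. The generators then become hopping operators in the index (site, colour), summed over $A$ in one sector. Since $B^\circ$ is connected, their commutators give all traceless matrices in that index. So $\mathfrak B$ contains the group $\mathrm{SL}$ of this index, with one copy per sector, and it contains $j(\delta)$ for every even–odd pair in $B^\circ$. Conjugation by $\gamma\in\mathrm{SL}$ maps $j_f(\delta)$ to $j_f(\gamma\delta\gamma^{-1})$ for all $f$ at once.

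**Lemma 2.** *Let $\mathcal V\subset\mathcal H_B\otimes\mathbb C^r$ be a closed subspace invariant under all slabs. Then the closure of $\mathsf T_u\mathcal V$ is invariant under $\mathfrak B$.*

*Proof.* Let $\mathcal R$ be the closure of the range of $\mathsf T_u$. An operator $c_\nu$ or $c_\nu^*$ in $B^\circ$ inserts a field in slice 1 or slice 0. The Dirac equations in slices 1 and 2 express this field linearly through fields in slices 2 and 3. The coefficients are constants, because the links involved are frozen. Hence $c\,\mathsf T_u=\mathsf T_uc'$ for each such operator $c$, with $c'$ linear in the $c_\nu,c_\nu^*$. So $\mathcal R$ is invariant under $\mathfrak B$.

The projection $P$ onto $\mathcal V$ commutes with all slabs, since their adjoints are slabs. It preserves $\mathcal R$, and $P\mathcal R$ is the closure of $\mathsf T_u\mathcal V$.

Change $u$ to $u'$ on one link of $B^\circ$ in slice 1, and let $\delta$ be the resulting change in $W$. Every plaquette containing this link is frozen or cancelled by $\Pi$. Therefore
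$$\mathsf T_{u'}=\text{const}\cdot e^{j(\delta)}\,\mathsf T_u ,$$
with a positive constant. It follows that on $\mathcal R$ the projection $P$ commutes with $e^{j(\delta)}$, hence with the nilpotent operator $j(\delta)$ and with its adjoint. These $\delta$ span $\mathbb M$, since $\int R(U)\,dU=0$. So $P$ commutes with $\mathfrak B$ on $\mathcal R$. ∎

**Lemma 3.** *Let all fermion fields below lie in the slice $x_0=1$, and let $w,w'$ denote polynomials in finitely many link variables.*

*(a) If $Y$ is a polynomial in the flavour singlets $j(\delta)$, then $[Y]$ is a limit of vectors $[w]$.*

*(b) Fix $\alpha$ with $\delta_\alpha\ne0$. For every $\delta\in\mathbb M$ on $e$ and every $w'$, the family $([w'j_f(\delta)])_f$ is a limit of families $([w\,j_f(\delta_\alpha)])_f$.*

*(c) For all even $x$ and odd $y$, the family $([\mathcal K_{fg}(\Xi_{xy})])_{f,g}$ is a limit of families $([w\,\mathcal K_{fg}(\Xi_e)])_{f,g}$.*

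*Proof.* Take $B^\circ$ large enough to contain all spatial positions involved. Condition on the half-links of $B$ in the slices $-1,0,1,2$, and shift far into the positive half-space. The observable to be approximated becomes an integral over $u,u'$ of finite sums of vectors
$$\mathsf T\,\mathsf T_{u'}^*\,Y\,\mathsf T_u\,\xi .\tag{13}$$
Here $Y$ is its fermionic part, $\xi\in\mathcal G_B$, and $\mathsf T:\mathcal H_B\to\mathcal H$ is a slab. The cancelled plaquettes are restored inside $\mathsf T$ and $\xi$, or by a constant, because at least one side of each is frozen.

In case (a), $Y\in\mathfrak B$. Lemma 2 with $\mathcal V=\mathcal G_B$ shows that (13) is a limit of gluonic vectors. A gluonic observable away from the reflection plane may be averaged over its half-links at fixed $U$, and then approximated by polynomials. This proves (a).

For (c), we first check that $\Xi_{xy}$ lies in the span of the $\mathrm{SL}$ orbit of $\Xi_e$, for every value of $U_e$. The group moves the ends of $e$ to $x$ and $y$, and it contains independent groups $\mathrm{GL}(N,\mathbb C)$ at each end and in each sector. Under these, the symmetric square of $\mathbb M\otimes\mathbb C$ is multiplicity free. The tensor $\Xi_{xy}$ lies in one irreducible component: $\mathrm{Sym}^2\otimes\mathrm{Sym}^2$ for $\beta=1$, the product of the two sectors for $\beta=2$, and $\wedge^2\otimes\wedge^2$ for $\beta=4$. Its scalar product with the moved tensor $\Xi_e$ is $\sum\|\delta_\alpha\|^2>0$. This proves the claim.

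Now let $\Psi=(\Psi_{fg})$ be a family of invariant vectors orthogonal to all $([w\mathcal K_{fg}(\Xi_e)])$. Let $\mathcal V$ be the closed span of the vectors $\mathsf T^*\Psi$. The form
$$\sum_{f,g}\big(v_{fg},\mathcal K_{fg}(\Xi)\,v'\big),\qquad v\in\overline{\mathsf T_{u'}\mathcal V},\quad v'\in\overline{\mathsf T_u\mathcal G_B},$$
vanishes for $\Xi=\Xi_e$. Both subspaces are $\mathfrak B$-invariant by Lemma 2. So the form vanishes on the orbit of $\Xi_e$, and hence for $\Xi=\Xi_{xy}$. By (13), $\Psi$ is orthogonal to $([\mathcal K_{fg}(\Xi_{xy})])$, which proves (c). The proof of (b) is the same, since the orbit of $\delta_\alpha$ spans $\mathbb M\otimes\mathbb C$. ∎

Average (c) over $x,y$ in a large cube of the slice and use flatness. For every $\epsilon>0$ we obtain a $w$ such that
$$\big\|[w\,\mathcal K_{fg}(\Xi_e)]-\tfrac\beta2q_{fg}(M)\Omega\big\|\le\epsilon\qquad\text{for all }f,g.\tag{14}$$
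We may take $w$ real. Indeed, the fermion integrals in these scalar products are real derivatives of a real function. So the imaginary part of $w$ only adds a nonnegative term to the squared norm.

Define the bilinear
$$O_f=\sum_\alpha\Big(e^{-S}\nabla_\alpha(we^S)\,j_f(\delta_\alpha)+w\,j_f(\nabla_\alpha\delta_\alpha)\Big).$$
Integration by parts in $U_e$ gives $[O_f]+\sum_g[w\mathcal K_{fg}(\Xi_e)]=0$. Hence
$$\Big\|[O_f]+\tfrac\beta2\sum_gq_{fg}(M)\Omega\Big\|\le N_f\,\epsilon.\tag{15}$$

**(iv)** We turn to the condensate. Put
$$\Sigma_1=\liminf_{m\downarrow0}\frac{p(m,0,\dots,0)-p(0)}m .$$
Apply (5) in any vacuum, with $m\to0$ along this lower limit and with cubes $Q$ such that $m|Q|\to\mu$. Flatness gives $(\Omega,e^{\mu\operatorname{Re}M_{ff}}\Omega)\le e^{\mu\Sigma_1}$ for every $\mu>0$. Therefore
$$\operatorname{Re}M_{ff}\le\Sigma_1\quad\text{almost surely, in every vacuum.}\tag{16}$$

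By compactness, $\partial p_L/\partial m_f\le\Sigma_1+o(1)$ as $L\to\infty$ and all masses tend to zero. So giving mass $m$ to $k$ flavours raises $p$ by at most $k\Sigma_1m+o(m)$.

For the reverse inequality, let $\mathcal L=\ell(m)-\ell(0)$ and $\Lambda(t)=\log\mathbb E_0e^{t\mathcal L}$, where $\mathbb E_0$ is the massless expectation. The function $\Lambda$ is convex and $\Lambda(0)=0$, so $\Lambda(k)\ge k\Lambda(1)$. Thus the limit (2) exists and $\Sigma=\Sigma_1$. For $m=m_L$ as in (A), Eq. (8) now gives
$$\Lambda(k)=k\Sigma mV+o(mV),\qquad k=1,\dots,N_f.\tag{17}$$

The partition function is a polynomial in $m^2$ with nonnegative coefficients, so $\Lambda(k)$ is convex in $\log m$. We may therefore differentiate (17). If $k\ge1$ flavours have mass $m_L$ and the rest are massless, each massive flavour $h$ satisfies
$$\omega(\operatorname{Re}M_{hh})=\Sigma,\qquad\text{hence}\qquad\omega(q_{hh})\ge\Sigma^2.\tag{18}$$

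From now on, $\omega$ is a vacuum obtained from the sequence in the Theorem with the $n$ light masses set to zero.

**Lemma 4.** *For every light flavour $f$ we have, almost surely, $\sum_{g\le n}q_{fg}=\Sigma^2$, and $q_{fh}=0$ for every heavier flavour $h$.*

*Proof.* The state $\omega$ is invariant under the chiral group of the light flavours. The maximum of $\operatorname{Re}M_{11}$ on an orbit is the largest singular value of the light block of $M$. By (16), all singular values of this block are at most $\Sigma$. For the first assertion it therefore suffices to show
$$\sum_{g\le n}\omega(q_{fg})\ge\Sigma^2.\tag{19}$$

In case (B), let $\omega_+$ be a vacuum in which all flavours have a mass $m_L$ as in (A). It agrees with $\omega$ on gluonic observables. Both are bounded functionals on the Hilbert space of $\frac12(\omega+\omega_+)$. By Lemma 3(a), they agree on $\sum_{f,g}\mathcal K_{fg}(\Xi_{xy})=\sum_Ej(E)^2$, and hence on $\sum_{f,g}q_{fg}$. Now (18) and flavour symmetry give (19).

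In case (A), write $m=m_L$. Equations (11) and (12) give
$$\tfrac\beta2\,\omega(q_{fh})=\lim4\,\mathbb E\sum_k\frac1{X_k+m^2V^2}=\lim\frac{2\langle\sigma_h\rangle}{mV}=0,$$
which is the second assertion.

Let $\mathbb P_k$ be the law with $k$ flavours of mass $m$ and the rest massless. By convexity and (17), the relative entropy satisfies
$$H(\mathbb P_{n'}|\mathbb P_{N_f})=\Lambda(N_f)-\Lambda(n')-n\Lambda'(n')\le\Lambda(N_f)-\tfrac{N_f}{n'}\Lambda(n')=o(mV).$$
We use this to show that $\omega$ obeys the link equations of the fully massive theory.

Fix a real local polynomial $w'$. Consider the flow generated by the sum of the $(2\mathbb Z)^d$ translates of $w'\nabla_\alpha$. Let $e^{J_t}$ be its Jacobian at time $t$ with respect to $\mathbb P_{N_f}$. Since $\mathbb E_{N_f}e^{J_t}=1$, the entropy inequality gives $\mathbb E_{n'}J_t\le o(mV)$.

Along the flow, $\dot D$ and $\ddot D$ have bounded operator norm. For $|t|\le m/C$, the resolvent identity then yields
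$$|\ddot J_t|\le C\big(V+\|(D+m)^{-1}\|_{\rm HS}^2\big),$$
with $D$ taken at time zero. The mean of the right side is at most $CV(1+\langle\sigma_h\rangle/m)\le CV/m$. Taking $t=\pm\kappa m$ with $\kappa$ small gives
$$|\mathbb E_{n'}\dot J_0|/V\le C\kappa+o(1)/\kappa .$$
Hence $\mathbb E_{n'}\dot J_0=o(V)$, that is,
$$\omega\big(e^{-S}\nabla_\alpha(w'e^S)+N_f\,w'j_h(\delta_\alpha)\big)=0.$$

The exact link equation of $\omega$ has $j$ in place of $N_fj_h$. Subtracting, and using flavour symmetry, we find $\omega(w'j_f(\delta_\alpha))=\omega(w'j_h(\delta_\alpha))$. By Lemma 3(b), this extends from $\delta_\alpha$ to every $\delta\in\mathbb M$ on $e$. In particular $\omega(O_f)=\omega(O_h)$. Letting $\epsilon\to0$ in (15) gives
$$\sum_g\omega(q_{fg})=\sum_g\omega(q_{hg})\ge\Sigma^2,$$
which proves (19). ∎

**(v)** We can now derive the equations for the eigenvalues. Fix $a_*>\max\mu_f^2$, and let $\mathbb P_*$ be the law in which all light masses equal $\sqrt{a_*}/V$. Write
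$$\ell_a=\ell(\sqrt a/V),\qquad s(a)=\sum_k(X_k+a)^{-1}.$$
Since $\ell_a-\ell_{a_*}\ge(a-a_*)s(a)$, Eq. (6) gives
$$\mathbb E_*\big(\sqrt a\,s(a)\big)^r\le C_r\qquad(a\ge a_*,\ r\ge1).\tag{20}$$
So the point processes $(X_k)$ are tight on $[0,\infty)$. Along a convergent subsequence, the sums $\sum v(X_k)$ with $v$ continuous and $v=O(1/X)$ at infinity converge jointly, with all moments.

The next lemma is where four light and two heavier flavours are needed.

**Lemma 5.** *Let $F$ be a real local polynomial in the $j_f(\delta)$ with smooth gluonic coefficients, involving at most two light flavours and one heavier flavour. Let $\widehat F$ be its fermion integral at fixed $U$, for fixed microscopic light masses at least $\sqrt{a_*}$, averaged over all even translations of the torus. Then*
$$\limsup_L\mathbb E_*\widehat F^2\le C\|[F]\|^2,$$
*with $C$ independent of $F$.*

*Proof.* Let $F'$ be a copy of $F$ made from other flavours, and give these the same masses. The remaining light flavours keep the mass $\sqrt{a_*}/V$. Since $\ell$ increases with the mass, (6) shows that $\mathbb P_*$ is bounded by a constant times the resulting law.

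By Jensen's inequality we may replace the torus average by the average over a cube $Q$. Distinct flavours factorize at fixed $U$, so the second moment is at most $C\langle F'_QF_Q\mathcal Z\rangle$.

Let $L\to\infty$ and then let $Q$ grow. By (10) and the mean ergodic theorem, the pairs in which $F$ is later in time average to $([\theta F'],\mathcal Z[F])$. The remaining pairs give the same with $F$ and $F'$ exchanged. Now use (9), flavour symmetry, and the boundedness of $\mathcal Z$ on $\mathcal H$. ∎

Let $\Gamma_w(F,F')$ be the average over even translations of $w\sum_\alpha\partial_{\delta_\alpha}F\,\partial_{\delta_\alpha}F'$, and $\Delta_wF$ that of $w\sum_\alpha\partial^2_{\delta_\alpha}F$. Let $\Gamma_0$ and $\Delta_0$ be the Euclidean product of gradients and the Laplacian in the matrix $VW$.

Apply Lemma 5 to the observables in (14) and (15), using (11) and Lemma 4. Here $\mathcal K^0$ is first replaced by its cube version. By flatness and the same doubling of flavours, this replacement costs an arbitrarily small error in $L^2$. For $a,a'\ge a_*$, we obtain
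$$\Gamma_w(\ell_a,\ell_{a'})\approx\Gamma_0(\ell_a,\ell_{a'}),\qquad\Delta_w\ell_a\approx\Delta_0\ell_a,$$
$$\Gamma_w(\ell(m_L),\ell_a)\approx0,\qquad\widehat O_f\approx-\tfrac\beta2\Sigma^2.\tag{21}$$
The errors are $O(\epsilon)$ in $L^2(\mathbb P_*)$ as $L\to\infty$, and $\widehat O_f$ is evaluated at mass $\sqrt a/V$.

Let $\Phi$ be a bounded smooth function, with bounded gradient, of finitely many differences $\ell_{a'}-\ell_{a_*}$. The integral of
$$\sum_\alpha\nabla_\alpha\Big(w\,\Phi\,(\nabla_\alpha\ell_a)\,e^{S+\sum\ell(m_f)}\Big)$$
vanishes. Averaging over translations gives
$$\mathbb E_*\Big[\Phi\big(\widehat O_f+\Delta_w\ell_a+n\Gamma_w(\ell_{a_*},\ell_a)+n'\Gamma_w(\ell(m_L),\ell_a)\big)+\Gamma_w(\Phi,\ell_a)\Big]=0,$$
where $n'=0$ in case (B).

To express this in eigenvalues, define
$$\mathcal Av=\sum_k\Big[v'(X_k)+\Big(\frac{\beta/2-1}{X_k}+\frac n{X_k+a_*}\Big)v(X_k)\Big]+\beta\sum_{k<l}\frac{v(X_k)-v(X_l)}{X_k-X_l}.$$
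For $v_a(X)=X/(X+a)$, the radial form of the matrix Laplacian gives
$$\Delta_0\ell_a+n\Gamma_0(\ell_{a_*},\ell_a)=4\mathcal Av_a,\qquad\Gamma_0(\Phi,\ell_a)=4\sum_kv_a(X_k)\,\partial_k\Phi.$$
Insert (21), and let $L\to\infty$ and then $\epsilon\to0$. Every limit of the process $(X_k)$ satisfies
$$\mathbb E\Big[\Phi\Big(\mathcal Av-\frac{\beta\Sigma^2}8\,v(\infty)\Big)+\sum_kv(X_k)\,\partial_k\Phi\Big]=0\tag{22}$$
for $v=v_a$.

Put $y=1/(X+a_*)$. Differentiating in $a$ shows that the $v_a$ span a dense subspace of the $C^1$ functions of $y\in[0,1/a_*]$ that vanish at $X=0$. Likewise, the functions $\log\frac{X+a}{X+a_*}$ span a dense subspace of those that vanish at $X=\infty$. Also $|\mathcal Av|\le C\|v\|_{C^1}(1+s(a_*)^2)$. So (22) holds for every $v$ in the first space, and for $\Phi$ depending on finitely many linear statistics from the second.

The ensemble (3), with all $\mu_f^2=a_*$, satisfies (22) exactly if $v(\infty)$ is replaced by $\mathcal N^{-1}\sum v(X_k)$. Direct summation shows, uniformly in $a\ge a_*$, that
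$$\mathcal Av_a=\tfrac\beta2\,a\,s(a)^2+O(s(a)).\tag{23}$$
Taking for $\Phi$ the powers of $s(a)$, which is bounded at finite $\mathcal N$, gives (20) for this ensemble too. Its subsequential limits therefore also solve (22).

**(vi)** It remains to solve these equations. Related uniqueness theorems are given in Ref. [15], where Riabov also announces a hard-edge version obtained with Bourgade. The following short argument covers our case.

**Lemma 6.** *Equation (22) has at most one solution with $\mathbb Es(a_*)^2<\infty$. If $\Sigma=0$, it is the empty configuration.*

*Proof.* First we find the density at infinity. The choice $\Phi=1$ and (23) give $\mathbb Es(a)^2\le C/a$. Next take $\Phi=\tanh Y$ with $Y=4as(a)^2-\Sigma^2$. This gives $\mathbb E[Y\tanh Y]\le Ca^{-1/2}$.

Apply the Borel–Cantelli lemma along geometric sequences of $a$, and use the monotonicity of $s$. We get $2\sqrt a\,s(a)\to\Sigma$ almost surely. By the Tauberian theorem for Stieltjes transforms [18],
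$$X^{-1/2}\,\#\{k:X_k\le X\}\to\Sigma/\pi.\tag{24}$$

Next we exclude degenerate points. Let $\varrho$ be a smooth cutoff equal to 1 near 0. Take $v=X\varrho(X/\kappa)$ and $\Phi=1$, and let $\kappa\to0$. The result is $\frac\beta2\mathbb En_0^2=0$, where $n_0$ is the number of points at zero.

To exclude multiple points, use the configuration-dependent field
$$v(X)=\sum_l(X-X_l)\,\varrho\Big(\frac{X-X_l}\kappa\Big)\varphi(X)\varphi(X_l),\qquad\varphi\in C_c^\infty(0,\infty),$$
with $\Phi\ge0$ a cutoff in $s(a_*)$. This is allowed: approximate the kernel in $C^1$ by sums of products, and absorb the sums over $l$ into $\Phi$. As $\kappa\to0$, dominated convergence applies. A point $X$ of multiplicity $k$ contributes $\varphi(X)^2\big(k^2-k+\frac\beta2k^2(k-1)\big)$, and all other terms vanish. So every point is simple.

Now take $v$ supported in a small interval. Take $\Phi$ supported on configurations whose first $j$ points lie in prescribed disjoint intervals, with $X_k$ the only point in the support of $v$. Equation (22) then determines the distributional logarithmic derivative in $X_k$ of the conditional law of $X_1,\dots,X_j$, given the other points.

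Reweight the law by $\prod_k\big(X_k/(X_k+a_*)\big)^n$, which lies in $(0,1]$. On the connected set $0<X_1<\dots<X_j<X_{j+1}$, the conditional density becomes proportional to
$$\prod_{k\le j}X_k^{\beta/2-1+n}\prod_{k<l\le j}(X_l-X_k)^\beta\prod_{k\le j<l}(1-X_k/X_l)^\beta.\tag{25}$$
A finite nonempty configuration is impossible, since (25) would not be integrable.

The law (25) is covariant under dilations. It also increases stochastically with the outer points. This follows from Holley's criterion [19]: a density $\pi_1$ dominates $\pi_2$ if
$$\pi_1(X\vee X')\,\pi_2(X\wedge X')\ge\pi_1(X)\,\pi_2(X').$$
The condition holds here because $\log(X_l-X_k)$ has a positive mixed derivative.

Let $\Sigma>0$, and take independent samples $X,X'$ from two reweighted solutions. For each $t>1$, Eq. (24) gives $X_l\le tX_l'$ for all large $l$. Condition on the points with $l>j$ and let $j\to\infty$. It follows that $X$ is stochastically dominated by $tX'$. Letting $t\downarrow1$ and exchanging the two solutions shows that they coincide.

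Let $\Sigma=0$. On the event that $X$ is infinite, compare it with a solution $X'$ of positive density, which exists by (v). The same argument shows that $X$ dominates $tX'$ for every $t$. So this event has probability zero. ∎

By Lemma 6, all subsequential limits under $\mathbb P_*$ coincide. For $\Sigma>0$ they equal the limit of (3) with all $\mu_f^2=a_*$, and for $\Sigma=0$ they are empty. In both models, the prescribed masses are obtained by reweighting with
$$\prod_{f\le n}\prod_k\frac{X_k+\mu_f^2}{X_k+a_*}.$$
This factor is at most 1, converges jointly with the process by (20), and is positive in the limit. The Theorem follows. ∎

To summarize, under (A) or (B) the massive chiral ensembles of all three symmetry classes are the exact infinite-volume limits of lattice Dirac spectra, and their scale is the condensate (2). Thus the connection relation of Ref. [5], at zero topological charge, describes the limiting spectrum of the gauge theory itself. We have not determined for which couplings $\Sigma$ is positive or hypothesis (B) holds. Fewer than four light flavours, including the quenched theory, and the continuum limit are outside the present argument.
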